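# Testing for optimality with few neighbors

Claude

*Autonomous unpublished manuscript*

## 1 The size of a quantity test

A feasible solution of a linear program can be certified as optimal by one price for each constraint. When the activity levels must be integers, such prices need not exist, and Scarf (1986) proposed comparing the solution with a finite list of alternative plans instead. He showed that a technology matrix in general position has a unique smallest list that works for every right-hand side. Its members are the *neighbors of the origin*. A matrix with three rows and two columns has six of them, while larger matrices of a fixed size can have arbitrarily many.

Much of the subsequent work has sought short descriptions of a long list. Shallcross (1992) found one for matrices with four rows and three columns, and Barvinok and Woods (2003) gave a description by generating functions in every fixed dimension. I shall take up the opposite question. If there are $n$ activities, and we may choose the technology as favorably as general position allows, how short can the list be?

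The evidence points to the answer $2^{n+1}-2$. For every $n$ there are matrices whose neighbors are the nonzero vectors of zeros and ones, together with their negatives (see Bárány, Howe, and Scarf 1994). The formula gives Scarf's six when $n=2$. With four rows and three columns the minimum is 14, because each of the 14 possible sign patterns of $Ah$ is displayed by some neighbor $h$ (Ojeda and Pisón-Casares 2004; Katsabekis 2026). In the Euclidean analogue studied by Voronoi (1908), every cell touches at least $2^{n+1}-2$ others, since each nonzero residue class modulo 2 supplies a pair of shortest vectors. For general $n$, Björner (2000) found relations among the face numbers of the associated simplicial complex, but I know of no published determination of the order of growth of the minimum.

The main result of this paper is that the natural answer is wrong by an exponential factor. Let $\nu(n)$ be the least number of neighbors of a matrix with $n$ columns, and any number of rows, that satisfies Scarf's regularity assumption. I shall show that

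$$\left(\tfrac{27}{16}\right)^{n/4}-1\;\le\;\nu(n)\;<\;1.999999^{\,n},$$

the first inequality for all $n$ and the second for all sufficiently large $n$. Every technology in general position therefore needs an exponentially long test. But there are technologies for which all but an exponentially small fraction of the sign patterns, and of the classes modulo 2, contain no neighbor at all.

The examples come from the family that Scarf introduced in the last section of his paper, in connection with the lattice points in the convex hull of the unit vectors and a positive vector $a$. The coordinates of $a$ can be bounded independently of $n$, and the estimate holds however ties are broken. I shall also show that when $a$ is formed by replicating a fixed primitive vector, as it essentially is in the examples, there are eventually at least $e^{n/2}$ neighbors.

The true base of the exponential is left undetermined. The lower bound is about $1.139$, the replicated examples cannot go below $\sqrt e\approx1.648$, and the construction requires very large $n$.

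## 2 A lower bound for technologies in general position

Let $A$ be a real matrix with $n$ columns and rows $A_0,A_1,\dots,A_m$, the first of which is the objective function. For a nonzero integral vector $h$, put

$$S_h=\{x \mid A_ix\ge\min(0,A_ih)\ \text{ for } i=0,1,\dots,m\}.$$

We call $h$ a *neighbor* if the only lattice points in $S_h$ are $0$ and $h$. We call it a *weak neighbor* if no lattice point satisfies all of the inequalities defining $S_h$ strictly.

**Theorem 2.1.** A technology matrix with $n$ columns that satisfies Assumption 2.2 has at least $(27/16)^{n/4}-1$ neighbors.

The assumption is Scarf's.

**Assumption 2.2.** Every system $Ah\ge b$ has finitely many integral solutions, and no row of $A$ vanishes at a nonzero integral vector.

Under this assumption the neighbors and the weak neighbors coincide, and they form the minimal neighborhood system of Scarf (1986, Theorem 2.1). For a degenerate matrix, a tie-breaking rule such as his lexicographic one selects a set lying between the two. Some assumption of general position is needed for a lower bound: the $2n$ vectors $\pm e_j$ suffice to test the problem of minimizing $\sum h_j$ subject to $h\ge b$.

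The proof of Theorem 2.1 has two ingredients. The first is a continuous way of rounding a real vector to a set of mutual neighbors. Let $N$ be the set of neighbors, which we may suppose finite, and write $u\sim v$ when $v-u\in N\cup\{0\}$.

**Lemma 2.3.** There are a number $R$ and probability distributions $\mu_x$ on $\mathbb Z^n$, depending continuously on $x\in\mathbb R^n$, such that any $u,v$ in the support of $\mu_x$ satisfy $u\sim v$ and $\|u-x\|_\infty\le R$.

To see this, let $F(z)=\max_i(-A_iz)$. This is positive for $z\neq0$, since otherwise a single system $Ah\ge b$ would be satisfied by all of the lattice points near the ray through $z$. Say that a lattice point $u$ is *nearest* to $x$ if it minimizes $F(u-x)$. The set $V$ of points to which the origin is nearest is compact, and its lattice translates cover $\mathbb R^n$.

Suppose that $u\ne v$ are both nearest to $x$. A lattice point $k$ with $A_ik>\min(A_iu,A_iv)$ for all $i$ would have $F(k-x)<F(u-x)$. There is no such point, so $v-u$ is a weak neighbor, and $u\sim v$.

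Now choose $\varepsilon>0$ smaller than half the distance from $V$ to any lattice translate that it does not meet. The distributions with $\mu_x(u)$ proportional to $\max(0,\varepsilon-\operatorname{dist}(x,V+u))$ have the properties required by the lemma.

The second ingredient is a way of cutting the lattice in two while raising the weights of the pairs that cross the cut. It alternates a leading eigenvector with a weighted minimum cut, a device reminiscent of the descent by minimal hypersurfaces of Schoen and Yau (1979).

Let $\Gamma_i$ be the group of translations generated by $e_{i+1},\dots,e_n$. A *weighting* of a set $X\subseteq\mathbb Z^n$ assigns a number $p(u,v)>0$ to each ordered pair $u\sim v$ in $X$, in such a way that $\sum_vp(u,v)\le1$ for every $u$. We write

$$K_p(u,v)=\sqrt{p(u,v)\,p(v,u)},$$

and note that $K_p\le 1$.

**Lemma 2.4.** Let $X$ be a union of finitely many orbits of $\Gamma_{i-1}$, with a $\Gamma_{i-1}$-invariant weighting $p$. Then there are a function $s:\mathbb Z^n\to\{-1,1\}$, a constant $C$, and a $\Gamma_i$-invariant weighting $p'$ of $X$ such that $s(u)$ is the sign of $u_i$ whenever $|u_i|>C$, and

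$$\frac{K_{p'}(u,v)}{K_p(u,v)}\ \ge\ \begin{cases}3/2&\text{if } s(u)\ne s(v),\\[2pt] \sqrt3/2&\text{if } s(u)=s(v).\end{cases}$$

In the proof, "invariant" refers to $\Gamma_{i-1}$. A sum $\sum^*$ contains one term for each orbit of points, or of ordered pairs $u\sim v$, in $X$.

For any invariant function $r$, the inequality between the arithmetic and geometric means gives

$$\sum\nolimits^*K_p(u,v)r(u)r(v)\le\sum\nolimits^*p(u,v)r(u)^2\le\sum\nolimits^*r(u)^2 .$$

Thus $K_p$ acts on invariant functions as a finite, symmetric, nonnegative matrix with no eigenvalue above 1. The Perron–Frobenius theorem, applied to each irreducible block, provides an invariant $r>0$ with $\sum_vK_p(u,v)r(v)\le r(u)$. The symmetric capacities $c(u,v)=r(u)K_p(u,v)r(v)$ therefore satisfy

$$\sum_vc(u,v)\le r(u)^2 .$$

Among the functions $\psi(u)=u_i+\varphi(u)$ with $\varphi$ invariant on $X$, choose one that minimizes

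$$\sum\nolimits^*c(u,v)\,|\psi(v)-\psi(u)| .$$

This is a finite linear program, bounded below. Its optimality conditions provide invariant numbers $\theta(u,v)\in[-1,1]$, equal to the sign of $\psi(v)-\psi(u)$ whenever that difference is nonzero, such that $\sum_vc(u,v)[\theta(u,v)-\theta(v,u)]=0$ for every $u$. After replacing $\theta$ by its antisymmetric part, we have

$$\theta(v,u)=-\theta(u,v),\qquad \sum_vc(u,v)\theta(u,v)=0 .$$

Extend $\varphi$ by zero outside $X$, and put $C=\max|\varphi|$. Let $s(u)=1$ if $\psi(u)>0$ and $s(u)=-1$ otherwise. Define

$$p'(u,v)=\frac{c(u,v)}{r(u)^2}\Bigl(1-\tfrac12s(u)\theta(u,v)\Bigr).$$

The preceding relations show that $p'$ is a weighting. It is $\Gamma_i$-invariant because $s$ is. Moreover,

$$\left(\frac{K_{p'}(u,v)}{K_p(u,v)}\right)^2=\Bigl(1-\tfrac12s(u)\theta(u,v)\Bigr)\Bigl(1+\tfrac12s(v)\theta(u,v)\Bigr).$$

If $s(u)=s(v)$, the right-hand side is at least $3/4$. If $s(u)=-1$ and $s(v)=1$, then $\theta(u,v)=1$ and it equals $9/4$. The remaining case is symmetric, and Lemma 2.4 follows.

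We can now prove the theorem. Begin with $X_0=\mathbb Z^n$ and the constant weighting $p_0=1/(|N|+1)$. For $i=1,\dots,n$, apply Lemma 2.4 to $X_{i-1}$ and $p_{i-1}$, obtaining $s_i$ and $C_i$. Let $p_i$ be the restriction of the new weighting to

$$X_i=\{u\in X_{i-1}\mid |u_i|\le C_i+2R+1\},$$

which is a union of finitely many orbits of $\Gamma_i$.

Consider the box defined by $|x_i|\le C_i+R+1$ for all $i$. The continuous function $\sum_u\mu_x(u)s_i(u)$ equals $-1$ on one of the two faces perpendicular to $e_i$ and $+1$ on the other. By the Poincaré–Miranda form of Brouwer's theorem, $n$ continuous functions with this boundary behavior have a common zero $x$ in the box. The support of $\mu_x$ lies in $X_n$.

Draw $u$ and $v$ independently from $\mu_x$. For each $i$, the probability that $s_i(u)\ne s_i(v)$ is exactly one-half. Taking expected values, we obtain

$$0\ \ge\ \mathrm E\log K_{p_n}(u,v)\ \ge\ -\log(|N|+1)+\frac n2\Bigl(\log\frac32+\log\frac{\sqrt3}2\Bigr).$$

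The last term is $(n/4)\log(27/16)$, and Theorem 2.1 is proved.

## 3 Neighbors as roundings

Let $a=(a_1,\dots,a_n)$ be a vector of positive integers with $D=\sum a_j-1>1$. Scarf's matrix $A(a)$ has $n+1$ rows, and $y=A(a)h$ is given by

$$y_0=\sum_kh_k,\qquad y_j=Dh_j-a_j\sum_kh_k\quad(j=1,\dots,n).$$

It has rank $n$, and its rows sum to zero.

It will be convenient to represent $h$ by $u=(y_1,\dots,y_n)/D$, and to write $\sigma(u)$ for the sum of the coordinates of $u$, so that $y_0=-D\sigma(u)$. The vector $h=e_j$ is represented by $e_j-a/D$, and $h=a$ by $-a/D$. The integral vectors therefore correspond one to one with the points of the lattice

$$L=\mathbb Z^n+\mathbb Z\,\frac aD .$$

In these coordinates $S_h$ consists of the vectors $v$ with

$$v_j\ge\min(0,u_j)\quad(j=1,\dots,n),\qquad \sigma(v)\le\max(0,\sigma(u)). \tag{1}$$

Scarf (1986, Theorem 4.3) showed that the neighbors are obtained by rounding the coordinates of a multiple of $a/D$ up or down. This leaves as many as $2^n$ candidates in each coset of $\mathbb Z^n$ in $L$. The following criterion eliminates most of them whenever $\kappa$ is a fixed fraction of $n$ less than one-half.

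**Theorem 3.1.** Suppose that every coset of $\mathbb Z^n$ in $L$ contains a difference $P-Q$ of two strictly positive vectors of $L$ with $\sigma(P)+\sigma(Q)\le\kappa$. Then the number of weak neighbors of $A(a)$ is at most

$$D\,(n+1)^2\sum_{i\le\kappa+2}\binom ni .$$

To prove this, let $u$ represent a weak neighbor, and take $P$ and $Q$ for its coset. Write the integral vector $z=u-(P-Q)$ as the difference $z^+-z^-$ of its positive and negative parts, and consider the lattice point

$$v=P-z^-=u+Q-z^+ .$$

If $z_j\ge0$, then $v_j=P_j>0$. If $z_j<0$, then $v_j=u_j+Q_j>u_j$. The first $n$ inequalities of (1) are therefore strict, and so the last cannot be. This means that $\sigma(v)\ge0$ and $\sigma(v)\ge\sigma(u)$, or equivalently that $\sigma(z^-)\le\sigma(P)$ and $\sigma(z^+)\le\sigma(Q)$. Hence

$$\|u-(P-Q)\|_1\le\kappa .$$

Next, $\sum_j\lfloor u_j^-\rfloor\le1$. Otherwise there would be an integral vector $d$ with $0\le d\le u^-$ and $\sigma(d)=2$, and $a/D-d$ would satisfy (1) strictly. Since $-u$ also represents a weak neighbor, we have $\sum_j\lfloor u_j^+\rfloor\le1$ as well.

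It follows that $u$ is obtained from a vector $u'$ in the same coset, with all coordinates in $(-1,1)$, by adding at most one unit vector and subtracting at most one. There are at most $(n+1)^2$ ways of doing this, and $\|u'-(P-Q)\|_1\le\kappa+2$.

Each coordinate of $u'$ has at most two possible values. When it has two, designate one that differs from $P_j-Q_j$ by at least 1. Then $u'$ is determined by the set of coordinates in which it takes the designated value, and this set has at most $\kappa+2$ members. There are at most $D$ cosets, and Theorem 3.1 follows.

The criterion can be read off from the function $f(h)=\sum_j\lceil ha_j/D\rceil$ that Scarf used to search for lattice points. When each $a_j$ is prime to $D$ and $0<h<D$, the vector with coordinates $\lceil ha_j/D\rceil-ha_j/D$ is a positive member of $L$ whose sum is less than $f(h)-h$. It is enough, therefore, that every residue modulo $D$ be a difference $h-h'$ with

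$$(f(h)-h)+(f(h')-h')\le\kappa .$$

For $a=(1,\dots,1)$, the residues near $D/2$ force $\kappa$ to be about $n/2$, and nothing is gained. In the next section we shall do better by replicating a more elaborate vector. There is a limit, however, to what replication can accomplish.

**Theorem 3.2.** Let $w_1,\dots,w_k$ be fixed positive integers with no common divisor, and let $a$ consist of $q$ copies of each, so that $n=qk$. For all sufficiently large $q$, the matrix $A(a)$ has at least $e^{n/2}$ neighbors.

We first observe that, for large $q$,

$$v\in L,\quad v\ge0,\quad\sigma(v)<1\qquad\text{imply}\qquad v=0. \tag{2}$$

For let $v\equiv ga/D$ modulo $\mathbb Z^n$, with $|g|\le D/2$. The fractional part of each $gw_i/D$ is less than $1/q$. Since 1 is an integral combination of the $w_i$, we have $g/D=O(1/q)$. A negative $g$ would then give fractional parts close to 1, and a positive $g$ would give $\sigma(v)\ge g(D+1)/D>1$. So $g=0$ and $v$ is integral, which proves (2).

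Let $H(x)=-x\log x-(1-x)\log(1-x)$, with natural logarithms, and let braces denote fractional parts. The function $\sum_iH(\{\tau w_i\})$ of $\tau\in[0,1]$ is continuous, vanishes at 0, and has mean $k/2$. Fix an irrational $\tau$ at which it exceeds $k/2$. Put $t=\lfloor\tau D\rfloor$ and $\chi_i=\{tw_i/D\}$.

By rounding partial sums, choose integers $n_i$ with $|n_i-q\chi_i|<1$ and $|\sum_i(n_i-q\chi_i)|<1$. Among the $q$ coordinates belonging to $w_i$, give any $n_i$ the value $\chi_i-1$ and the others the value $\chi_i$. Each resulting vector $u$ lies in $L$ and has $|\sigma(u)|<1$. By Stirling's formula, the number of these vectors is

$$\prod_i\binom q{n_i}=\exp\Bigl(q\sum_iH(\{\tau w_i\})+o(q)\Bigr)\ge e^{n/2}.$$

It remains to show that each of them represents a neighbor. Let $v\equiv ga/D$ satisfy (1), and put $\gamma_i=\{gw_i/D\}$. There are two kinds of indices.

1. If $\gamma_i<\chi_i$, then $v_j\ge\gamma_i$ on the coordinates belonging to $w_i$. Put $\delta_i=\gamma_i$.
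2. If $\gamma_i\ge\chi_i$, then $v_j\ge u_j+\gamma_i-\chi_i$ on those coordinates. Put $\delta_i=\gamma_i-\chi_i$.

In either case the coordinates in question sum to at least $q\delta_i-1$. Since $\sigma(v)<1$, every $\delta_i$ is at most $(k+1)/q$.

If an index $i$ were of the first kind and an index $l$ of the second, we would have

$$w_iw_l\,t/D\equiv w_l\delta_i-w_i\delta_l=O(1/q)\pmod 1 .$$

This is impossible for large $q$, because $w_iw_l\tau$ is not an integer. If all indices are of the first kind, then $v\ge0$, and $v=0$ by (2). If all are of the second kind, then $v-u\ge0$ and $\sigma(v-u)\le\max(-\sigma(u),0)<1$, so that $v=u$. Theorem 3.2 is proved.

## 4 Example

**Theorem 4.1.** There is a constant $M$ such that, for every sufficiently large $n$, some vector $a\in\{1,\dots,M\}^n$, with each $a_j$ prime to $D$, gives a matrix $A(a)$ with fewer than $1.999999^{\,n}$ weak neighbors. The same bound holds for all matrices sufficiently close to $A(a)$, among which are matrices satisfying Assumption 2.2.

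The construction rests on an asymmetry in three dimensions. Let

$$E=\{(1,1,1),\ (1,-1,-1),\ (-1,1,-1),\ (-1,-1,1)\}.$$

Of any two opposite sign vectors, exactly one belongs to $E$. Regard the six vectors $\pm e_j$ in $\mathbb R^3$ as activities with unit cost 1, and the four vectors of $E$ as activities with unit cost 2.

**Lemma 4.2.** Every point of $\mathbb R^3$ is congruent, modulo $\frac12\mathbb Z^3$, to a nonnegative combination of these ten activities costing at most $\frac12$.

We may suppose that the coordinates of the point have absolute values $\alpha\le\beta\le\gamma\le\frac14$, with zeros given either sign. If the sign vector is in $E$, use it at the level $\alpha$ and complete the combination with unit vectors. The cost is

$$2\alpha+(\beta-\alpha)+(\gamma-\alpha)=\beta+\gamma\le\tfrac12 .$$

Otherwise, shift the largest coordinate by $\frac12$ so as to reverse its sign. The sign vector is now in $E$, and the absolute values are $\alpha\le\beta\le\frac12-\gamma$. The same procedure costs $\beta+\frac12-\gamma\le\frac12$, as the lemma asserts.

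Now form a matrix $\Lambda$ with three rows and 151 columns $\lambda_i$. For each $j=1,2,3$, it has 25 columns equal to $e_j$ and 24 equal to $-e_j$. Its last four columns are the members of $E$. Let $c_i\in\{1,2\}$ be the cost of column $i$. Then

$$\sum_ic_i=155,\qquad\sum_i\lambda_i=(1,1,1).$$

Define the group

$$G=\{x\in\mathbb R^{151}\mid\Lambda x\in\mathbb Z^3\}.$$

Since $\Lambda$ maps $\mathbb Z^{151}$ onto $\mathbb Z^3$, we have $G=\ker\Lambda+\mathbb Z^{151}$.

**Lemma 4.3.** Every $\chi\in G$ is congruent, modulo $\mathbb Z^{151}$, to a difference $P-Q$ of two nonnegative vectors of $G$ with

$$c\cdot(P+Q)\ \le\ \frac{155}2-\frac5{58}\ =\ 155\Bigl(\frac12-\frac1{1798}\Bigr).$$

To prove the lemma, suppose that $0\le\chi_i<1$, and put $\eta_i=\chi_i-\frac12$. For a set $S$ of indices, let $\chi_S$ agree with $\chi$ on $S$ and vanish elsewhere, and let $T$ be the complement of $S$. Whenever $y\ge0$ and $\chi_S+y\in G$, we may take

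$$P=\chi_S+y,\qquad Q=(1-\chi)_T+y .$$

These vectors are nonnegative, their difference is congruent to $\chi$, and both lie in $G$. Their cost is

$$c\cdot(P+Q)=\frac{155}2+\sum_{i\in S}c_i\eta_i-\sum_{i\in T}c_i\eta_i+2\,c\cdot y . \tag{3}$$

Write $t^+=c\cdot\eta^+$ and $t^-=c\cdot\eta^-$, and let $\tau=t^++t^-$ and $\Delta=|t^+-t^-|$. With $y=0$, and $S$ either empty or everything, we obtain the cost $155/2-\Delta$. We may therefore assume that $\Delta\le5/58$.

We first show that $\tau$ is large. Each coordinate of $\Lambda\eta=\Lambda\chi-\frac12(1,1,1)$ is half an odd integer. If $s$ is the sign vector of $\Lambda\eta$, it follows that $s\cdot\Lambda\eta\ge\frac32$. The ratios $s\cdot\lambda_i/c_i$ all lie in $[-1,\frac32]$ when $s\in E$, and they all lie in $[-\frac32,1]$ when $-s\in E$. Consequently

$$\frac32\le\max\Bigl(\frac32t^++t^-,\ t^++\frac32t^-\Bigr)=\frac{5\tau+\Delta}4,$$

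so that $\tau\ge(6-\Delta)/5\ge343/290$.

Now begin with $S=\{i\mid\eta_i<0\}$. By Lemma 4.2, applied to $-\Lambda\chi_S$, there is a $y\ge0$ with $c\cdot y\le\frac12$ for which $\Lambda(\chi_S+y)\in\frac12\mathbb Z^3$. At this stage the right-hand side of (3) is at most $155/2-\tau+1$, but some coordinates of $\Lambda(\chi_S+y)$ may fail to be integers.

For each such coordinate $j$, select among the 49 columns $\pm e_j$ an index $i$ with the smallest $|\eta_i|$, and move it from $S$ to $T$ or from $T$ to $S$. This changes the $j$th coordinate, and no other, by $\pm(\frac12+\eta_i)$. That coordinate can then be made integral by adding $|\eta_i|$ to $y$ in a column $e_j$ or $-e_j$. The two changes together raise (3) by $4|\eta_i|$.

The selected numbers $|\eta_i|$ sum to at most $\tau/49$. We end, therefore, with $\chi_S+y\in G$ and a cost of at most

$$\frac{155}2+1-\frac{45}{49}\,\tau\ \le\ \frac{155}2+1-\frac{315}{290}\ =\ \frac{155}2-\frac5{58}.$$

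This proves Lemma 4.3.

The role of $E$ can be seen in these estimates. With unit vectors alone, the guaranteed saving $\tau$ and the possible expense $2c\cdot y$ would both be $\frac32$. The four additional activities reduce the expense to 1. Because their negatives are absent, they reduce the saving only to about $\frac65$.

We turn to the proof of Theorem 4.1. The first step is to approximate $G$ by the multiples of a single vector. The kernel of $\Lambda$ contains the positive vector $\omega$ that equals 24 on the columns $e_j$, 25 on the columns $-e_j$, and 1 on the columns of $E$.

Put $\varepsilon=10^{-9}$. The quotient $G/\mathbb Z^{151}$ is a torus, and by Kronecker's theorem almost every line through the origin in $\ker\Lambda$ has a dense image in it. Choose such a line with a positive direction. By compactness, a bounded segment of the line comes within $\varepsilon/2$ of every point of the torus, in the maximum norm. Replacing the direction by a sufficiently close rational one, we obtain a positive primitive integral vector $w\in\ker\Lambda$ such that every point of $G$ is within $\varepsilon$ of $\mathbb Rw+\mathbb Z^{151}$.

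Let $M=\prod_iw_i$. Write $n=155q+r$, with $q$ a multiple of $M$ and $0\le r<155M$. Let $a$ consist of $c_iq$ copies of $w_i$ for each $i$, followed by $r$ copies of $M$. Every $a_j$ divides $M$, and $D\equiv-1\pmod M$, so each $a_j$ is prime to $D$. We take $n$ so large that $M/D\le\varepsilon$.

Consider the coset of $ta/D$ in $L$, for any integer $t$. Apply Lemma 4.3 to $\chi=tw/D$, obtaining $P$ and $Q$. The point $P+3\varepsilon\omega$ belongs to $G$. It is therefore within $2\varepsilon$ of a point $P'$ congruent to $gw/D$ for some integer $g$. The coordinates of $P'-P$ lie between $\varepsilon$ and $77\varepsilon$.

Put $Q'=Q+(P'-P)$. Then $P'$ and $Q'$ are strictly positive, $Q'$ is congruent to $(g-t)w/D$, and

$$c\cdot(P'+Q')\le155\Bigl(\frac12-\frac1{1798}+154\,\varepsilon\Bigr).$$

Repeat the $i$th coordinate of each of these vectors $c_iq$ times. Fill the last $r$ places with the numbers in $(0,1]$ congruent to $gM/D$ and $(g-t)M/D$, respectively. We obtain two strictly positive vectors of $L$ whose difference lies in the given coset. Since $154\,\varepsilon<\frac1{1798}-\frac1{1800}$ and $r$ is bounded, their coordinates sum to at most

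$$q\,c\cdot(P'+Q')+2r\ \le\ \Bigl(\frac12-\frac1{1800}\Bigr)n$$

for large $n$, uniformly in $t$.

Theorem 3.1 now applies with this value of $\kappa$. We have $D\le Mn$, and Hoeffding's (1963) inequality states that $\sum_{i\le n/2-x}\binom ni\le2^ne^{-2x^2/n}$ for $x\ge0$. The number of weak neighbors is therefore at most

$$Mn(n+1)^2\,2^n\exp\Bigl(-\frac2n\Bigl(\frac n{1800}-2\Bigr)^2\Bigr).$$

Because $2\exp(-2/1800^2)<1.9999988$, this is less than $1.999999^{\,n}$ for large $n$.

It remains to perturb the matrix. For $A'$ close to $A(a)$, the bodies $S_h$ are mutually homothetic simplices whose shape depends continuously on $A'$, and $S_h$ has diameter at least $\|h\|$. There is consequently a radius, the same for all such $A'$, beyond which every $S_h$ has a lattice point in its interior. Within this radius there are finitely many $h$. Each of them that is not a weak neighbor of $A(a)$ is excluded by a lattice point satisfying strict inequalities, and these inequalities survive a small perturbation.

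Every weak neighbor of a sufficiently close $A'$ is thus a weak neighbor of $A(a)$. Almost all such $A'$ have rows that vanish at no nonzero integral vector, and so satisfy Assumption 2.2. This completes the proof of Theorem 4.1.

The example has an algebraic counterpart. The ideal of a lattice in $\mathbb Z^{n+1}$ is generated by the binomials $x^{y^+}-x^{y^-}$, with $y$ in the lattice. Peeva and Sturmfels (1998) call it *generic* if it is generated by such binomials in which every variable appears.

**Corollary 4.4.** For every sufficiently large $n$, there is a generic lattice ideal of codimension $n$ in $n+1$ variables, homogeneous for a positive grading, with fewer than $1.999999^{\,n}$ minimal generators.

Choose $A'$ as above to be rational, with no row vanishing at a weak neighbor of $A(a)$, and clear denominators. The positive linear dependence among its rows grades the ideal $I$ of the lattice $A'\mathbb Z^n$.

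If $h\neq 0$ is not a weak neighbor and $y=A'h$, an interior lattice point of $S_h$ gives a monomial divisible by every variable and congruent modulo $I$ to both $x^{y^+}$ and $x^{y^-}$. It shares a variable with each of them, so $x^{y^+}-x^{y^-}$ lies in $(x_0,\dots,x_n)I$. By the graded form of Nakayama's lemma, the binomials of the weak neighbors generate $I$. Every variable appears in each of these, and the corollary follows.
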